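# A Short Convergence Proof for a Three-Term Conjugate Gradient-Based Projection Method for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Koorapetse and Kaelo for their three-term conjugate gradient-based projection method. As in that theorem, the mapping $F$ is monotone, is Lipschitz continuous and has a zero, and the method has a parameter $\mu>1$. The proof rests on the single estimate $\|2d_k+3F_k\|\le(1+2/\mu)\|F_k\|$ for the search direction. It needs no boundedness of the iterates, no subsequences and no argument by contradiction. It yields $\sum_k\|F_k\|^2<\infty$, which is stronger than the original conclusion $\liminf_k\|F_k\|=0$.

**Keywords:** nonlinear monotone equations, projection method, global convergence.

**AMS Subject Classification:** 90C30; 90C56; 65K05; 65H10.

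## 1 Introduction

Hyperplane projection methods use only function values to solve a system

$$F(x)=0, \tag{1.1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0,\qquad \forall x,y\in\mathbb R^n.$$

The technique goes back to Solodov and Svaiter [7]. Write $F_k=F(x_k)$ and let $\|\cdot\|$ be the Euclidean norm. A line search along a direction $d_k$ produces a point $z_k=x_k+\alpha_kd_k$, and the iterate is updated by

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k). \tag{1.2}$$

Koorapetse and Kaelo [5] combined (1.2) with a three-term direction modelled on the conjugate gradient parameters of Zheng and Zheng [10]. For a monotone, Lipschitz continuous $F$ that has a zero, they proved

$$\liminf_{k\to\infty}\|F_k\|=0.$$

Their proof is by contradiction and is prepared by four lemmas, one of which is quoted from [7].

Another route to such results is through general frameworks, such as those of Gonçalves and Menezes [2], Ou and Li [6], and Jin, Wang and Deng [4]. In [4], the direction is required to satisfy

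$$F_k^Td_k\le-c_1\|F_k\|^2,\qquad \|d_k\|\le c_2\|F_k\|, \tag{1.3}$$

with $c_1,c_2>0$. One shows that the iterates, directions and trial points are bounded, deduces $\alpha_k\|d_k\|\to0$, and reaches a contradiction at the last rejected trial step. Hamiss, Alshahrani and Syed [3] also argue through this limit and the rejected step.

More recently, Wang and Xia [8] analysed a projection method for monotone absolute value equations by summing a one-step decrease proportional to a squared residual. Their method has no line search and no conjugate gradient direction, and their estimates use the special form of the equation.

In this paper we obtain a decrease of that kind for the method of [5], under the assumptions of [5]. The key observation is that $-\frac23d_k$ approximates $F_k$ with a relative error that is uniformly less than one. This replaces both conditions in (1.3), and it shows that one fixed trial step is acceptable at every iteration. Section 2 recalls the method and Section 3 contains the proof. Section 4 compares it with earlier proofs and identifies the ideas taken from them. Section 5 concludes.

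## 2 Algorithm

The direction of [5] is

$$d_k=\begin{cases}-F_k, & \text{if } k=0,\\ -F_k+\beta_kd_{k-1}-\theta_kw_{k-1}, & \text{if } k\ge1,\end{cases} \tag{2.1}$$

with

$$\beta_k=\frac{\|F_k\|^2-\frac{\|F_k\|}{\|F_{k-1}\|}|F_k^TF_{k-1}|}{\mu\|F_k\|\|d_{k-1}\|-F_{k-1}^Td_{k-1}},\qquad \theta_k=\frac{F_k^Tw_{k-1}}{\mu\|w_{k-1}\|^2}. \tag{2.2}$$

Here $w_{k-1}=F_k-F_{k-1}+rs_{k-1}+d_{k-1}$ and $s_{k-1}=x_k-x_{k-1}$. The line search is of the type used by Zhang and Zhou [9].

*Algorithm 1* (Koorapetse and Kaelo [5]). Choose $x_0\in\mathbb R^n$, $\sigma,\kappa,r>0$, $\mu>1$ and $\rho\in(0,1)$. For $k=0,1,\dots$, carry out the following steps.

1. Stop if $F_k=0$. Otherwise form $d_k$ from (2.1)–(2.2).
2. Let $\alpha_k$ be the largest of the *trial steps* $\alpha=\kappa\rho^i$, $i=0,1,2,\dots$, for which
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2, \tag{2.3}$$
and put $z_k=x_k+\alpha_kd_k$.
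3. Stop if $F(z_k)=0$. Otherwise obtain $x_{k+1}$ from (1.2).

If the algorithm stops, it has found a solution of (1.1). Our hypotheses are exactly those of [5].

**Assumption 1.**

(i) $F$ is monotone on $\mathbb R^n$.

(ii) There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(iii) Problem (1.1) has a solution.

## 3 Convergence analysis

**Lemma 1.** *Let $F$ be monotone. Every direction generated by Algorithm 1 satisfies*

$$\|2d_k+3F_k\|\le(1+2/\mu)\|F_k\|. \tag{3.1}$$

*Consequently,*

$$\|d_k\|\ge(1-1/\mu)\|F_k\|\qquad\text{and}\qquad -F_k^Td_k\ge\tfrac13\|d_k\|^2. \tag{3.2}$$

*Proof.* For $k=0$ we have $2d_0+3F_0=F_0$. For $k\ge1$,

$$2d_k+3F_k=2\beta_kd_{k-1}+(F_k-2\theta_kw_{k-1}).$$

Monotonicity and (2.3) give $F_{k-1}^Td_{k-1}\le F(z_{k-1})^Td_{k-1}\le0$, so the denominator of $\beta_k$ is at least $\mu\|F_k\|\|d_{k-1}\|$. Its numerator lies in $[0,\|F_k\|^2]$ by the Cauchy–Schwarz inequality. Hence $\|\beta_kd_{k-1}\|\le\|F_k\|/\mu$. Also, since $F_k^Tw_{k-1}=\mu\theta_k\|w_{k-1}\|^2$,

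$$\|F_k-2\theta_kw_{k-1}\|^2=\|F_k\|^2-4(\mu-1)\theta_k^2\|w_{k-1}\|^2\le\|F_k\|^2.$$

This proves (3.1). The first inequality in (3.2) follows by the triangle inequality. The second follows by squaring $\|2d_k+3F_k\|\le3\|F_k\|$. $\square$

**Theorem 1.** *Suppose that Assumption 1 holds and that Algorithm 1 generates an infinite sequence $\{x_k\}$. Fix a trial step $a$ with $3(L+\sigma)a\le1$, and put $c=(1-1/\mu)a$. Then, for every solution $x^*$ of (1.1),*

$$\sum_{k=0}^\infty\|F_k\|^2\le\frac{4\|x_0-x^*\|^2}{\sigma^2c^4}. \tag{3.3}$$

*In particular, $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof.* The step $a$ satisfies (2.3) at every iteration, because Lipschitz continuity and (3.2) give

$$-F(x_k+ad_k)^Td_k\ge\left(\tfrac13-La\right)\|d_k\|^2\ge\sigma a\|d_k\|^2. \tag{3.4}$$

Thus $\alpha_k\ge a$, and by (3.2) the length $h_k=\|z_k-x_k\|=\alpha_k\|d_k\|$ is at least $c\|F_k\|$. As $Lc\le1$, it follows that

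$$\|F(z_k)\|\le\|F_k\|+Lh_k\le 2h_k/c.$$

Write (1.2) as $x_{k+1}=x_k-\delta_ku_k$, where $u_k=F(z_k)/\|F(z_k)\|$ and $\delta_k=u_k^T(x_k-z_k)$. Multiplying (2.3) by $\alpha_k$ gives $F(z_k)^T(x_k-z_k)\ge\sigma h_k^2$, so

$$\delta_k\ge\frac{\sigma h_k^2}{\|F(z_k)\|}\ge\frac{\sigma c}{2}h_k\ge\frac{\sigma c^2}{2}\|F_k\|. \tag{3.5}$$

Monotonicity and $F(x^*)=0$ give $u_k^T(z_k-x^*)\ge0$, that is, $u_k^T(x_k-x^*)\ge\delta_k$. Therefore

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-2\delta_ku_k^T(x_k-x^*)+\delta_k^2\le\|x_k-x^*\|^2-\delta_k^2. \tag{3.6}$$

Summing (3.6) over $k$ and using (3.5) gives (3.3). $\square$

Theorem 1 contains [5, Theorem 1] for all admissible parameters, so the proof of that result is complete. The two remarks below are not needed for it.

*Remark 1.* Under Assumption 1, every step of Algorithm 1 is well defined. The line search ends by (3.4), so only the denominators in (2.2) need attention. Suppose that iteration $k-1$ has been completed and $F_k\ne0$. Then $F_{k-1}\neq0$, and (3.2) at $k-1$ shows that the denominator of $\beta_k$ is positive. Moreover, $s_{k-1}^Td_{k-1}=\delta_{k-1}^2/\alpha_{k-1}>0$ by (3.5). Monotonicity now gives

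$$s_{k-1}^Tw_{k-1}\ge r\|s_{k-1}\|^2+s_{k-1}^Td_{k-1}>0,$$

so $w_{k-1}\ne0$.

*Remark 2.* In the setting of Theorem 1, inequality (3.3) gives

$$\min_{0\le k<N}\|F_k\|\le\frac{2\|x_0-x^*\|}{\sigma c^2\sqrt N},\qquad N\ge1.$$

The iterates also converge to a solution. Indeed, by (3.6) they have a cluster point $\bar x$, and $F(\bar x)=0$ because $F_k\to0$. Taking $x^*=\bar x$ in (3.6) shows that $\|x_k-\bar x\|$ is nonincreasing, so it tends to zero.

## 4 Comparison with earlier proofs

Table 1 sets the proof above beside the original one and beside the framework proof in [4, Lemma 4.2 and Theorem 4.1].

**Table 1.** Ingredients of the convergence proofs.

| Ingredient | [5] | [4] | Section 3 |
|---|---|---|---|
| Basic estimates for $d_k$ | two, one by induction | two, assumed | one, with (3.2) as a consequence |
| Boundedness of $\{x_k\}$ established first | yes | yes | no |
| Intermediate limit | $\Vert x_{k+1}-x_k\Vert\to0$ | $\alpha_k\Vert d_k\Vert\to0$ | none |
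| Analysis of the rejected step $\alpha_k/\rho$ | yes | yes | no |
| Argument by contradiction | yes | yes | no |
| Projection inequality | quoted | proved | proved |

The short argument for Lipschitz mappings in [3, Theorem 2], which concerns a different method, avoids subsequences. It still needs the intermediate limit, the rejected step and a case distinction. The analyses in [3, 4] are more general than ours in other respects, since they admit convex constraints and include results without Lipschitz continuity.

Two features account for the savings. First, (3.1) compares $-F_k^Td_k$ directly with $\|d_k\|^2$, which is the quantity in the line search. No separate upper bound on $\|d_k\|$ is then required. Second, $\|F(z_k)\|$ is bounded by a multiple of $h_k$ rather than by a constant. This cancels one factor $h_k$ in (3.5), so nothing has to be known in advance about the sequence as a whole.

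Several ingredients are not ours. Inequality (3.6) is the projection inequality of [7], and the bound on $\beta_kd_{k-1}$ appears in [5]. That sufficiently short steps pass a backtracking test is classical. Relative error conditions such as (3.1) are familiar from inexact gradient methods; see Carter [1]. The final summation is standard, and [8, Theorems 4.3 and 4.4] is the closest instance we know. Estimates related to (3.5) also occur in linear rate analyses under an error bound, for example [4, Theorem 4.2]. Our contribution is the estimate (3.1) for the direction (2.1) and the direct proof built on it.

## 5 Conclusions

For a monotone, Lipschitz continuous mapping with a zero, the convergence theorem of Koorapetse and Kaelo follows from one estimate for the search direction and one telescoping sum. The argument covers the full parameter range of the method. It also shows that the iteration is well defined and that the residuals are square summable, with an explicit bound.
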